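# A Local Generalized Method of Moments Estimator for Functions of Unequal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bias corrected local GMM estimator is proposed for one element of a vector of unknown functions of $d$ variables, defined by nonlinear and possibly overidentified conditional moments. This element, the whole vector, and the Jacobian have Hölder smoothness $s\ge\alpha\ge\beta>0$. Assume strong identification, a covariate density bounded above and below, and a moment function with enough derivatives in the parameter, each having more than two moments. The usual local GMM normal limit then holds at every undersmoothing bandwidth if $\alpha+\beta\ge sd/(2s+d)$. For each smooth moment function satisfying a nondegeneracy condition, no estimator achieves this uniformly when the inequality fails. If in addition $\alpha=\beta$, fourth moments exist, and the density weighted moments and their parameter derivatives are $\beta$-smooth, the minimax rate is obtained on both sides of the threshold.

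JEL Codes: C14, C13. Keywords: Generalized Method of Moments, Nonparametric Estimation, Conditional Moments, Nuisance Functions, Minimax Rates.

Consider a random sample of a vector $W$ that contains a $d$ vector $Z$. A known $m$ vector valued function $g$ defines a $p$ vector of unknown functions $q_0$ through

$$E[g(q_0(Z),W)\mid Z]=0. \tag{1}$$

Lewbel (2007) estimates $q_0(z)$ by applying Hansen's (1982) Generalized Method of Moments (GMM) to kernel averages of $g$ with bandwidth $b$. His Theorem 1 gives a normal limit when $nb^d\to\infty$ and $nb^{d+4}\to0$, provided the density weighted conditional moments have two continuous derivatives in $z$. Related estimators use local polynomials (Carroll, Ruppert, and Welsh 1998; Bravo 2023) or forests (Athey, Tibshirani, and Wager 2019). These methods smooth all elements of $q_0$ equally, so their guarantees are governed by the roughest element.

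Often the object of interest is one linear combination $\theta_0=c'q_0$, which is smoother than the rest of the model. Let $\theta_0$, $q_0$, and the Jacobian of the moments have Hölder smoothness $s\ge\alpha\ge\beta$. For general nonlinear $g$, the best earlier results I know use Neyman orthogonal moments (Oprescu, Syrgkanis, and Wu 2019; Chernozhukov, Newey, and Syrgkanis 2024). They need products of first step errors to be negligible. When $\alpha=\beta$ and the first steps converge at rate $n^{-\beta/(2\beta+d)}$, approaching the optimal rate $n^{-s/(2s+d)}$ in this way requires at least $\beta\ge sd/(2s+2d)$.

Theorem 1 below shows that, if $g$ has enough derivatives in $q$, the local GMM limit can be obtained at every undersmoothing bandwidth under the weaker condition

$$\alpha+\beta\ \ge\ \frac{sd}{2s+d}. \tag{2}$$

Studentized inference needs no smoothness of the density of $Z$. In Lewbel's case $s=2$, with $\alpha=\beta$, condition (2) asks for $d/(d+4)$ derivatives of the nuisance functions. This compares with two in his theorem and $d/(d+2)$ for orthogonal moments. Theorem 2 shows that (2) is necessary for uniform results, separately for each smooth, nondegenerate $g$. Theorem 3 attains the resulting lower bound when (2) fails, for $\alpha=\beta$ and under additional smoothness and moment conditions.

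An example is the probit model $\Pr(Y=1\mid X,Z)=F_e[q_1(Z)+q_2(Z)X]$, where $X$ is a bounded treatment and $F_e$ is the normal distribution function. Here $g=a(X)[Y-F_e(q_1+q_2X)]$, for a bounded vector $a(X)$ of linearly independent instruments that includes $1$ and $X$. The effect $q_2$ may be smooth even though the baseline $q_1$ and the distribution of $X$ vary erratically with $Z$.

The closest work concerns the conditional average treatment effect, whose moments are linear in $q$. There Kennedy (2023) obtained the oracle rate under a condition of the form (2). Kennedy, Balakrishnan, Robins, and Wasserman (2024) proved the lower bound $r_n$ given below, and attained it under conditions on the covariate density. Hou and Li (2026) treat the uniform design and show that rough designs can slow the rate. The threshold and the rate are therefore due to these authors. The contribution here is to establish them for general nonlinear, overidentified moment models, together with the GMM limiting distribution.

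Several devices are also borrowed. Undersmoothing and then resmoothing is from Fan and Zhang (1999), and fitting different factors on different subsamples is from Newey and Robins (2018). Higher order corrections go back to Robins, Li, Tchetgen, and van der Vaart (2008). Versions for finite dimensional targets in nonlinear models are given by Bonhomme, Jochmans, Newey, and Weidner (2026), who use independent copies of the data, and by Zhang, Liu, and Zhang (2026). Theorem 2 uses mixtures as in Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), and clusters of design points as in Shen, Gao, Witten, and Han (2020). Theorem 3 localizes the cubic expansions of Birgé and Massart (1995) and Kerkyacharian and Picard (1996).

The idea of the estimator is as follows. Fit $q_0$ and the Jacobian on cells of side $h$, and take one Newton step at each observation. The two approximation errors multiply, leaving a bias of order $h^{\alpha+\beta}$, and taking $h$ close to $n^{-1/d}$ leads to (2). The obstacle is that such cells hold few observations, and nonlinearity turns the noise in the fits into a much larger bias. We therefore replace each nonlinear operation (evaluating $g$, solving the moment equations, and inverting the Jacobian) by a polynomial whose factors come from separate subsamples.

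Fix a cube $\mathcal Z$ centered at $z$, a unit vector $c$, a constant $L$, and a nondecreasing function $\omega$ with $\omega(0+)=0$. Write $\bar a=\min(a,1)$. Let $H(a)$ be the functions on $\mathcal Z$ whose derivatives up to order $\lceil a\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. Let $\partial$ denote differentiation in $q$, and define

$$\begin{aligned}\mu(q,x)&=E[g(q,W)\mid Z=x],\\ R(x)&=\partial\mu(q_0(x),x),\\ V(x)&=E[g(q_0(x),W)g(q_0(x),W)'\mid Z=x].\end{aligned}$$

Assumption A1. The observations $W_1,\dots,W_n$ are independent and identically distributed. On $\mathcal Z$, the vector $Z$ has a density with $1/L\le f\le L$, the function $q_0$ takes values in a compact convex set $\Theta$, and $\mu(q_0(x),x)=0$. The point $q_0(z)$ is interior to $\Theta$. For all $q\in\Theta$ and $x\in\mathcal Z$,

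$$|\mu(q,z)|\ge|q-q_0(z)|/L,\qquad |\mu(q,x)-\mu(q,z)|\le\omega(|x-z|).$$

Assumption A2. For some $0<\beta\le\alpha\le s$, we have $\theta_0=c'q_0\in H(s)$, $q_0\in H(\alpha)$, and $R\in H(\beta)$.

Assumption A3. On a neighborhood of $\Theta$, $g$ has $J\ge2$ continuous derivatives in $q$, where $J\bar\alpha\ge s$. For some $\eta>2$, the envelope $B(W)=1+\max_{0\le j\le J}\sup_{q\in\Theta}|\partial^jg(q,W)|$ satisfies $E[B(W)^\eta\mid Z=x]\le L$ on $\mathcal Z$.

For a fixed distribution, the first inequality in A1 amounts to a unique root and a full rank Jacobian. Unless stated otherwise, the distribution may change with $n$ while the constants in the assumptions stay fixed, so the results are uniform.

To define the estimator, take bandwidths $h\le b$ and write

$$N=nb^d,\qquad k=nh^d,\qquad l=J-1.$$

Call $z+[-b,b]^d$ the window. Let $K$ be a bounded, nonnegative, symmetric kernel on $[-1,1]^d$ with $\int K=1$, and put $K_i=K((Z_i-z)/b)$. Let $\phi(u)$ list the monomials of degree less than $s$, starting with $1$. Fix an integer $M\ge2$ with $M\bar\beta\ge s$. Split the sample into $F$ equal folds, discarding any remainder. Here $F$ is the number of folds used by the following construction, which depends only on $J$ and $M$.

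On one fold, the pilot, compute $S_n(q)=\sum K_ig(q,W_i)/\sum K_i$. Let $\tilde q$ minimize $|S_n(q)|$ over $\Theta$, which is Lewbel's first step estimator. Let $\Omega_n$ be a weighting matrix computed on this fold with $\Omega_n-\Omega\to^p0$, where $\Omega$ is nonrandom and symmetric with eigenvalues in $[1/L,L]$. Put $\tilde R=\partial S_n(\tilde q)$ and

$$\tilde A=(\tilde R'\Omega_n\tilde R)^{-1}\tilde R'\Omega_n,\qquad A=(R(z)'\Omega R(z))^{-1}R(z)'\Omega .$$

Let the symmetric $j$-linear map $\Gamma_j(W)$ be the $j$th Taylor coefficient at zero of $\delta\mapsto\delta-\tilde Ag(\tilde q+\delta,W)$. In particular, $\Gamma_0=-\tilde Ag(\tilde q,W)$ and $\Gamma_1=I-\tilde A\,\partial g(\tilde q,W)$. Define

$$G(W;\delta_1,\dots,\delta_l)=\sum_{j=0}^l\binom lj^{-1}\sum_{a_1<\dots<a_j}\Gamma_j(W)[\delta_{a_1},\dots,\delta_{a_j}].$$

This function is symmetric, is affine in each $\delta_a$, and equals the Taylor polynomial when all the $\delta_a$ coincide. Let $\dot G(W;\delta_1,\dots,\delta_l)$ be the Jacobian of $G(W;\delta_1+\delta,\dots,\delta_l+\delta)$ in $\delta$ at zero.

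Cover the window by a grid of cubic cells of side $h$. Choose $L_1$ so large that the eigenvalues of $\int_{[0,1]^d}\phi\phi'$ lie in $[2L/L_1,L_1/(2L)]$. Keep a cell if, for every fold, the matrix $(F/k)\sum\phi\phi'$ has eigenvalues in $[1/L_1,L_1]$. This sum runs over that fold's $Z_i$ in the cell, rescaled to $[0,1]^d$. A *cell fit* is a least squares regression on polynomials in $Z$ of degree less than $s$, run separately in each kept cell.

The stage $0$ estimate is the zero function. To form a stage $j+1$ estimate, take $l$ stage $j$ estimates $\hat\delta_1,\dots,\hat\delta_l$ built from disjoint sets of folds. On one further fold, compute the cell fit of

$$G_i=G(W_i;\hat\delta_1(Z_i),\dots,\hat\delta_l(Z_i)).$$

A matrix estimate $\hat D$ is formed in the same way, from $\dot G$ and $l$ stage $M$ estimates. From $M$ such matrix estimates form $\hat P=\sum_{j=1}^M\hat D_1\cdots\hat D_j$. With $l$ new stage $M$ estimates, compute on a last fold

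$$U_i=\tilde q+G_i+\hat P(Z_i)\Big[G_i-\frac1l\sum_{a=1}^l\hat\delta_a(Z_i)\Big]. \tag{3}$$

No fold is used twice in this construction.

Finally, regress $U_i$ on $\phi((Z_i-z)/b)$ with weights $K_i$, using the last fold's observations in kept cells. Rotate the roles of the folds cyclically, and average the $F$ intercepts. The result has the form

$$\hat q(z)=\sum_iw_iU_i, \tag{4}$$

where the $w_i$ depend only on $Z_1,\dots,Z_n$. Define $\widehat{se}^2=\sum_iw_i^2[c'\Gamma_0(W_i)]^2$, using for each $i$ the pilot that produced $U_i$. If any step is undefined, set the estimator to zero.

THEOREM 1: Let Assumptions A1, A2, and A3 hold, with $b\to0$, $h\le b$, and $nh^d\to\infty$. Put $\varepsilon_i=-c'Ag(q_0(Z_i),W_i)$.

(a) We have $\sum_iw_i\varepsilon_i=O_p(N^{-1/2})$ and

$$c'\hat q(z)-\theta_0(z)=\sum_iw_i\varepsilon_i+o_p(N^{-1/2})+O_p(b^s+h^{\alpha+\beta}).$$

(b) Suppose also that $N(b^{2s}+h^{2(\alpha+\beta)})\to0$. If $c'AV(x)A'c\ge1/L$ on $\mathcal Z$, then $[c'\hat q(z)-\theta_0(z)]/\widehat{se}\to^d\mathcal N(0,1)$. If the distribution and $\Omega$ are fixed, and $f$ and $V$ are continuous at $z$, then

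$$(nb^d)^{1/2}[c'\hat q(z)-\theta_0(z)]\to^d\mathcal N\Big[0,\ \frac{c'AV(z)A'c}{f(z)}\int K_*(u)^2du\Big],$$

where $K_*(u)$ is the first element of $(\int K\phi\phi')^{-1}\phi(u)K(u)$.

(c) If (2) holds, then for every $b$ with $nb^d\to\infty$ and $nb^{d+2s}\to0$, there is an $h$ satisfying all of these bandwidth conditions.

For $s\le2$ we have $K_*=K$, so the limit in (b) is the local GMM limit of Lewbel's Theorem 1. (The June 2006 version of that theorem prints the normalization as $(nb)^{1/2}$ and omits the factor $1/f(z)$.) When $V(z)$ is nonsingular, choosing $\Omega=V(z)^{-1}$ reduces $AVA'$ to $(R'V^{-1}R)^{-1}$. Rough nuisance functions thus cost nothing in asymptotic variance.

Taking $s=\alpha=J=2$ and $h=b$ recovers the limit for the whole vector $q_0(z)$, although the envelope condition and the compact kernel support are not among Lewbel's assumptions. Assumption A3 asks for more than his two derivatives in $q$ only when $s>2\bar\alpha$. If (2) is strict, part (a) with $b=n^{-1/(2s+d)}$ and $nh^d=\log n$ gives the rate $n^{-s/(2s+d)}$ exactly.

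Discontinuous moments, such as those defining conditional quantiles, can be handled when their expectations are smooth.

Assumption A3*. For $q$ in a bounded open set containing $\Theta$, $g$ is jointly measurable. Uniformly over $q,\bar q$ in this set and $x\in\mathcal Z$, each derivative $\partial^j\mu(q,x)$ is bounded, $E[|g(q,W)|^\eta\mid Z=x]\le L$ for some $\eta>2$, and $E[|g(q,W)-g(\bar q,W)|^2\mid Z=x]\le\omega(|q-\bar q|)$.

COROLLARY 1: Replace A3 by A3*, and choose $J\ge2$ with $J\bar\alpha\ge s$. Suppose in addition that $nb^{d+2s}=O(1)$ and $nh^d\ge n^\kappa$ for some $\kappa>0$. Compute the estimator after convolving $g$ in $q$ with a smooth, compactly supported kernel of bandwidth $n^{-\kappa_1}$ and order at least $J/\kappa_1$. If $\kappa_1>0$ is small enough, then parts (a) and (b) of Theorem 1 hold.

For an undersmoothing $b$, a suitable $h$ exists whenever (2) is strict and $N$ grows at least as a power of $n$.

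Two more conditions are used to describe what happens when (2) fails. The first is a $\beta$-smooth counterpart of Lewbel's condition on density weighted moments. The second describes models in which the nuisance functions cannot be removed.

Assumption A4. For all $q\in\Theta$ and $0\le j<J$, the function $x\mapsto f(x)\partial^j\mu(q,x)$ is in $H(\beta)$.

Assumption A5. $W=(Z,W^*)$, and $g=g(q,W^*)$ is infinitely differentiable in $q$ on a neighborhood of $\Theta$. There is a distribution $Q$ for $W^*$ with the following properties.

(i) Each $\sup_\Theta|\partial^jg|$ has a finite moment of order $\eta$. The function $E_Qg(q,W^*)$ has a unique zero $q_*$ in $\Theta$, which is interior. Its Jacobian $R_*$ at $q_*$ has rank $p$, and $g_*=g(q_*,W^*)$ has nonsingular variance.

(ii) There is a $v$ with $c'v=0$ such that $\dot g=\partial g(q_*,W^*)v$ satisfies the following. If $\lambda\ne0$ and $R_*'\lambda$ is a multiple of $c$, possibly zero, then $\lambda'\dot g$ is not almost surely a linear combination of the elements of $g_*$.

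The probit example with $\theta_0=q_2$ satisfies (ii) with $v=(1,0)'$, because $\lambda'\dot g$ is a nonzero function of $X$ while $E_Q[g_*\mid X]=0$. Some such condition is unavoidable, since moments that involve only $\theta_0$ and identify it would make the other functions irrelevant. Define

$$r_n=\max\Big\{n^{-s/(2s+d)},\ n^{-1/\left(1+\frac d{2s}+\frac d{2(\alpha+\beta)}\right)}\Big\}.$$

The second term is strictly larger exactly when (2) fails.

THEOREM 2: Let Assumption A5 hold and let $0<\beta\le\alpha\le s$. Take $L$ sufficiently large and $\omega(t)=Lt^{\bar\beta}$. There is a $\kappa_0>0$ such that, for all large $n$, every estimator $\hat\theta$ has

$$\Pr\big(|\hat\theta-\theta_0(z)|\ge\kappa_0r_n\big)\ge1/4$$

under some distribution that satisfies A1 to A4 and has $Z$ uniform on $\mathcal Z$.

THEOREM 3: Let Assumptions A1 to A4 hold with $\alpha=\beta$ and $\eta\ge4$. Then there is an estimator with $\check\theta-\theta_0(z)=O_p(r_n)$.

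Under A5, Theorem 2 shows that Theorem 1 cannot be extended beyond (2) by any estimator: uniform convergence at rate $N^{-1/2}$ already fails for $b=n^{-1/(2s+d)}/\log n$. When the conditions of Theorems 2 and 3 both hold, $r_n$ is the minimax rate up to constants.

Theorem 3 gives only a rate, and the exact rate when (2) fails and $\alpha>\beta$ is not determined here. The estimators use the constants in the assumptions, and $F$, though fixed, can be very large. No claim is made about finite sample performance.

PROOF OF THEOREM 1: Let $C$ denote constants that do not depend on $n$. Put

$$\rho=b^{\bar\alpha}+N^{-1/2},\qquad\epsilon=b^{\bar\beta}+N^{-1/2},\qquad\tau=b^s+1/N.$$

For large $n$ we have $h^\alpha\le\rho\le\epsilon$, $h^\beta\le\epsilon$, and $\rho^J+\epsilon^M\le C\tau$. Also $\epsilon\to0$.

*Step 1: the pilot.* The weights in $S_n$ are nonnegative, sum to one, and have sum of squares $O_p(1/N)$. Hence $S_n(q)-\mu(q,z)\to^p0$ for each $q$. By A3 the first two derivatives of $S_n$ are $O_p(1)$ uniformly on $\Theta$, so the convergence is uniform. Then A1 gives $\tilde q-q_0(z)\to^p0$.

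For $x$ in the window, A2 gives $\mu(q_0(z),x)=O(b^{\bar\alpha})$ and $\partial\mu(q_0(z),x)=R(z)+O(b^{\bar\beta})$. Thus $S_n(q_0(z))=O_p(\rho)$ and $\partial S_n(q_0(z))=R(z)+O_p(\epsilon)$. By A1 the singular values of $R(z)$ are at least $1/L$, so a Taylor expansion gives

$$(1/L-o_p(1))\,|\tilde q-q_0(z)|\le|S_n(\tilde q)-S_n(q_0(z))|\le2|S_n(q_0(z))|.$$

Consequently

$$\tilde q-q_0(z)=O_p(\rho),\qquad\tilde R-R(z)=O_p(\epsilon),\qquad\tilde A-A=o_p(1). \tag{5}$$

*Step 2: the weights.* A kept cell contains at most $Ck$ observations. A cell fit, evaluated at any point of the cell, is a linear combination of the responses with weights bounded by $C/k$, and it reproduces polynomials of degree less than $s$. It therefore enlarges sup norms by at most a constant factor, and it reproduces a function in $H(a)$, $a\le s$, with error $O(h^a)$.

There are $O(N/k)$ cells. By Chebyshev's inequality each is discarded with probability $O(1/k)$. By Cauchy–Schwarz, the expected number of observations in discarded cells is $O(Nk^{-1/2})=o(N)$. So the Gram matrix of each final regression, multiplied by $F/N$, equals $\int K(u)\phi(u)\phi(u)'f(z+bu)du+o_p(1)$. With probability tending to one, it follows that at most $CN$ weights are nonzero and

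$$|w_i|\le C/N,\qquad\sum w_i=1,\qquad\sum w_i\theta_0(Z_i)=\theta_0(z)+O(b^s). \tag{6}$$

In particular, $\sum w_i^2$ is of exact order $1/N$. If $f$ is fixed and continuous at $z$, the same calculation gives $N\sum w_i^2\to^p\int K_*^2/f(z)$.

*Step 3: bias.* Fix one rotation. Let $E_*$ and $\mathrm{Var}_*$ condition on its pilot fold and on all the $Z_i$. Work on the event where (6) holds, $|\tilde A|\le C$, and the first two errors in (5) are at most $C\rho$ and $C\epsilon$. This event is determined by the conditioning variables, and its probability is arbitrarily close to one for large $C$ and $n$. On the cells,

$$\Delta(x):=q_0(x)-\tilde q=O(\rho),\qquad D(x):=I-\tilde AR(x)=\tilde A[\tilde R-R(x)]=O(\epsilon).$$

Hold the pilot fixed, and take vectors $e_1,\dots,e_l$ with average $\bar e$ and $|e_a|\le e\le C\rho$. Then

$$\begin{aligned}E[G(W;\Delta+e_1,\dots,\Delta+e_l)\mid Z=x]&=\Delta+D\bar e+O(\rho^J+e^2),\\ E[\dot G(W;\Delta+e_1,\dots,\Delta+e_l)\mid Z=x]&=D+O(\rho^{J-1}+e).\end{aligned} \tag{7}$$

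At $e=0$, both lines follow from Taylor's theorem and $\mu(q_0(x),x)=0$. By symmetry, the derivative of $G$ in any one argument at $(\Delta,\dots,\Delta)$ is $\dot G/l$. All coefficients have bounded conditional means, so expanding in the $e_a$ gives (7).

The arguments supplied to $G$ or $\dot G$ are conditionally independent of each other and of $W_i$. Since these functions are affine in each argument, $E_*$ simply replaces each argument by its mean.

Let $e_{(j)}$ be the supremum of $|E_*\hat\delta-\Delta|$ over kept cells and over stage $j$ estimates. Then $e_{(0)}\le C\rho$. By (7), Step 2, and induction, $e_{(j)}\le C\rho$ for $j\le M$, and

$$e_{(j+1)}\le C(h^\alpha+\rho^J+\epsilon\,e_{(j)}).$$

Writing $e=e_{(M)}$, we obtain $e\le C\min(\rho,\ h^\alpha+\tau)$.

The second line of (7) and Step 2 give $E_*\hat D=D+O(h^\beta+\rho^{J-1}+e)$, which is $O(\epsilon)$. Let $P=(I-D)^{-1}-I=\sum_{j\ge1}D^j$. The factors in $\hat P$ are conditionally independent, so

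$$E_*\hat P=P+O(h^\beta+\rho^{J-1}+e+\epsilon^M).$$

Now apply (7) to (3) with $e_a=E_*\hat\delta_a-\Delta$, evaluating all functions at $Z_i$. This gives

$$E_*U_i-q_0(Z_i)=[D+(E_*\hat P)(D-I)]\bar e+O(\rho^J+e^2).$$

Since $D+P(D-I)=0$, the first term is $O(e\,|E_*\hat P-P|)$. Using both bounds on $e$, and $\beta\le\alpha$,

$$E_*U_i=q_0(Z_i)+O(h^{\alpha+\beta}+\tau). \tag{8}$$

*Step 4: variance.* Call a random function on a kept cell *small* if, uniformly over points, its conditional mean is $O(\epsilon)$ and its conditional variance is $O(1/k)$. Put $\epsilon_1=\epsilon^2+1/k\to0$. A product $\pi$ of $j\ge1$ independent small scalar functions satisfies $E_*\pi^2\le C\epsilon_1^j$ and $\mathrm{Var}_*\pi\le C\epsilon_1^{j-1}/k$.

Take the observations in that cell from a fold not used by $\pi$. Take also weights $|a_i|\le C/k$ fixed by the conditioning, and a coefficient $|\gamma(W)|\le CB(W)$. Conditioning on $\pi$ and using Minkowski's inequality,

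$$\mathrm{Var}_*\sum_ia_i\gamma(W_i)\pi(Z_i)\le\frac Ck\Big[\epsilon_1^j+\epsilon_1^{j-1}\max_i|E_*\gamma(W_i)|^2\Big]. \tag{9}$$

For the empty product $\pi=1$, the variance is at most $C/k$.

Each element of a cell fit of $G$ or $\dot G$ is a sum of a fixed number of such terms. By induction, and the bounds on means in Step 3, all stage estimates and all $\hat D$ are small. Hence $\hat P$ is small.

Now $U_i-\tilde q-\Gamma_0(W_i)$ is affine in each of the independent small functions $\hat\delta_1,\dots,\hat\delta_l,\hat P$, and has no constant term. Its linear terms are $\Gamma_1\hat\delta_a/l$ and $\hat P\Gamma_0$. Both $E_*\Gamma_1(W_i)$ and $E_*\Gamma_0(W_i)$ are $O(\epsilon)$. So for every term, (9) with $a_i=Nw_i/k$ gives the bound $C\epsilon_1/k$. Different cells are conditionally independent. Summing over the last fold,

$$\mathrm{Var}_*\sum_iw_i[U_i-\tilde q-\Gamma_0(W_i)]\le C\,\frac Nk\Big(\frac kN\Big)^2\frac{\epsilon_1}k=o(1/N). \tag{10}$$

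*Step 5: conclusion.* By (5) and A3, uniformly over observations in the window,

$$E_*|c'\Gamma_0(W_i)-\varepsilon_i|^2=o_p(1). \tag{11}$$

Since $E_*\varepsilon_i=0$, (10) and (11) show that $\sum w_ic'(U_i-E_*U_i)=\sum w_i\varepsilon_i+o_p(N^{-1/2})$ on the last fold. Use (8), add the $F$ rotations, and apply (6). This gives the expansion in (a).

Given all the $Z_i$, the $\varepsilon_i$ are independent with mean zero and bounded moments of order $\eta$. The conditional variance of $\sum w_i\varepsilon_i$ is $\sigma_n^2=\sum w_i^2c'AV(Z_i)A'c=O_p(1/N)$, which completes (a). The Lyapunov sum for $N^{1/2}\sum w_i\varepsilon_i$ is $O_p(N^{1-\eta/2})$. Together with the limit of $N\sum w_i^2$, this gives the second limit in (b).

The $\varepsilon_i^2$ are uniformly integrable, so $N(\sum w_i^2\varepsilon_i^2-\sigma_n^2)\to^p0$. By (11) and the triangle inequality, $\widehat{se}-(\sum w_i^2\varepsilon_i^2)^{1/2}=o_p(N^{-1/2})$. If $c'AV(x)A'c\ge1/L$, then $N\sigma_n^2$ is bounded away from zero with probability tending to one, and the first limit in (b) follows.

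For (c), put $\ell_n=n^{2s/(2s+d)}/N$, which tends to infinity, and choose $k=\min(N,\ell_n^{1/2})$. Then $h\le b$ and $k\to\infty$. By (2),

$$Nh^{2(\alpha+\beta)}\le N(k/n)^{2s/(2s+d)}\le k/\ell_n\to0.\qquad\blacksquare$$

PROOF OF COROLLARY 1: Put $\lambda_n=n^{\kappa_1(J+p)}$. The conditional mean of the smoothed function and its first $J$ derivatives differ from those of $\mu$ by $O(n^{-J})$, which is $O(\rho^J)$. Its envelope is at most $C\lambda_n(1+\int|g(q,W)|dq)$, where the integral is over the open set in A3*.

Let $\bar w_i$ be the pilot weights. Uniformly on $\Theta$, $S_n$ and its first two derivatives differ from their means given the $Z_i$ by at most

$$C\lambda_n\int\Big|\sum_i\bar w_i[g(q,W_i)-\mu(q,Z_i)]\Big|dq=O_p(\lambda_nN^{-1/2}).$$

So Step 1 holds with $\lambda_nN^{-1/2}$ in place of $N^{-1/2}$ in $\rho$ and $\epsilon$. Step 2 is unchanged. Step 3 uses only conditional means of coefficients, so it holds with $\tau=b^s+\lambda_n^2/N$.

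Step 4 applies (9) a fixed number of times. Its bounds are multiplied by at most $\lambda_n^a$, where $a$ depends only on $J$ and $M$. Since $b$, $1/k$, and $1/N$ are bounded by negative powers of $n$, a small enough $\kappa_1$ gives $\lambda_n^a\epsilon_1\to0$ and $\lambda_n^2/N=o(N^{-1/2})$. Finally, (11) follows from Minkowski's inequality and the mean square continuity in A3*. The rest of Step 5 is unchanged. $\blacksquare$

PROOF OF THEOREM 2: We construct two mixtures of models that have different values of $\theta_0(z)$ but exactly the same distribution for one observation.

*Step 1: distributions that satisfy the moments.* The elements of $(1,g_*)$ are linearly independent. So there is a bounded $m$ vector $\nu(W^*)$ with $E_Q\nu=0$ and $E_Qg_*\nu'=I$.

Consider the linear space of vectors $E_Q[\dot g\psi]+R_*u$, where $c'u=0$ and $\psi$ is a bounded scalar function with $E_Q\psi=0$ and $E_Qg_*\psi=0$. Suppose $\lambda$ is orthogonal to this space. Then $R_*'\lambda$ is a multiple of $c$. Also, the functional $\psi\mapsto E_Q[\lambda'\dot g\psi]$ vanishes wherever $E_Q\psi$ and $E_Qg_*\psi$ do, so it is a linear combination of them. Hence $\lambda'\dot g$ is a constant plus a linear combination of the elements of $g_*$. The constant is $\lambda'R_*v=0$, so A5 gives $\lambda=0$.

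The space is therefore all of $\mathbb R^m$. Thus there are a bounded $m$ vector $\psi(W^*)$ and a $p\times m$ matrix $\Xi$ with

$$E_Q\psi=0,\qquad E_Qg_*\psi'=0,\qquad c'\Xi=0,\qquad E_Q[\dot g\psi']+R_*\Xi=I. \tag{12}$$

For $q$ near $q_*$ and small $a\in\mathbb R^m$, define

$$\gamma(q,a)=\big(E_Q[g(q,W^*)\nu']\big)^{-1}E_Q[g(q,W^*)(1+\psi'a)].$$

Then

$$1+a'\psi-\gamma(q,a)'\nu \tag{13}$$

is a probability density with respect to $Q$, under which $g(q,W^*)$ has mean zero. The function $\gamma$ is smooth, with

$$\gamma(q_*,a)=0,\qquad\partial\gamma(q_*,0)=R_*,\qquad\partial\gamma(q_*,a)v=R_*v+E_Q[\dot g\psi']a. \tag{14}$$

*Step 2: exact matching.* Take a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\chi(u-j)^2=1$, so that $\chi(0)=1$. Let $\xi(u)=\sum_j\iota_j\chi(u-j)$, where the $\iota_j$ are independent and uniform on $\{-1,1\}^m$. Then $E\xi(u)=0$ and $E\xi(u)\xi(u)'=I$, and each derivative of $\xi$ is bounded. For small scalars $e,\zeta$ and a small $m$ vector $y$, put

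$$q=q_*+e\,v\,\xi(u)'y+e^2(\zeta c+\Xi y). \tag{15}$$

The average over signs of $\gamma(q,e\xi(u))$ is smooth in $(y,\zeta,e,u)$ and periodic in $u$. By (14) and $E\xi=0$, this average and its first derivative in $e$ vanish at $e=0$. So it equals $e^2\Psi(y,\zeta,e,u)$ for a smooth $\Psi$. A second order expansion using (12) and (14) gives

$$\Psi(y,\zeta,0,u)=y+\zeta R_*c+\tfrac12|y|^2\,\partial^2\gamma(q_*,0)[v,v].$$

Also $\Psi(0,0,e,u)=0$. By the implicit function theorem and periodicity, for $(\zeta,e)$ in a fixed neighborhood of zero, the equation $\Psi=0$ has a smooth solution $y(\zeta,e,u)$. This solution is periodic in $u$ and satisfies $y(0,e,u)=0$.

*Step 3: the two hypotheses.* Suppose (2) fails. Define $b$ and $h$ by $b^s=h^{\alpha+\beta}=r_n$. Then $h\le b$, $k=nh^d\to0$, and $Nkr_n^2=1$. For a small constant $\kappa>0$, set

$$u=(x-z)/h,\qquad e=\kappa h^\beta,\qquad\zeta=\kappa h^{\alpha-\beta}\chi((x-z)/b),\qquad y=y(\zeta,e,u).$$

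Under the alternative, $Z$ is uniform on $\mathcal Z$ and $q_0(x)$ is given by (15). The density of $W^*$ given $Z=x$ is (13), with $q=q_0(x)$ and $a=e\xi(u)$. The null is the same with $\zeta=0$, so that $q_0=q_*$ and $\gamma=0$. For all signs, the alternative has

$$\theta_0(x)=c'q_*+\kappa^3r_n\chi((x-z)/b),$$

whose Hölder norm of order $s$ is bounded.

The function $y$ is $\zeta$ times a smooth function, and $h\le b$. Hence the derivatives of order $j\ge0$ in $x$ of $q_0-q_*$, and of $\gamma(q_0,e\xi)$, are $O(\kappa h^{\alpha-j})$. Those of $e\xi$ are $O(\kappa h^{\beta-j})$. A function whose $j$th derivatives are $O(h^{a-j})$ for all $j$ has bounded Hölder norm of order $a$. Moreover, $\mu(q,x)$ is affine in $e\xi$ and $\gamma(q_0,e\xi)$, with coefficients smooth in $q$. This verifies A2, A4, and the continuity in A1, for large $L$. The densities (13) are bounded, which gives A3.

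Finally, $\mu(\cdot,z)\to E_Qg$ in $C^1(\Theta)$, and $q_0(z)\to q_*$. On a small fixed ball around $q_*$, the Jacobian $\partial\mu(\cdot,z)$ differs from $R_*$ by less than half the smallest singular value of $R_*$. Outside that ball, $|\mu(\cdot,z)|$ is bounded away from zero. This gives the identification inequality in A1.

*Step 4: distance between the mixtures.* Average each $n$ sample distribution over the signs, and condition on the $Z_i$. Join two observations if their $Z$ values are within $2h$ in the sup norm. Different connected components involve disjoint sets of signs, so they are independent under both mixtures.

For a component of size $j$, the two densities with respect to $Q^j$ have the form

$$E\prod_i(1+a_i)\qquad\text{and}\qquad E\prod_i(1+a_i-\gamma_i),$$

where $E$ averages over signs, $|a_i|\le C\kappa h^\beta$, and $|\gamma_i|\le C\kappa h^\alpha$. By Step 2, $E\gamma_i=0$. Also $\gamma_i=0$ outside the window. So the densities agree if $j=1$ or if the component misses the window.

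Otherwise, expand the products. Each of the at most $3^j$ nonzero terms in the difference contains some $\gamma_i$ and at least one other small factor, so it is at most $C\kappa^2r_n$ in absolute value. The null density is at least $2^{-j}$. The squared Hellinger distance for the component is therefore at most $C18^j\kappa^4r_n^2$.

A component that meets the window has a spanning tree rooted there, and there are $j^{j-1}$ rooted trees on $j$ labeled points. The expected number of such components of size $j$ is thus at most

$$\frac{n^j}{j!}\,j^{j-1}\,Cb^d(Ch^d)^{j-1}\le CN(Ck)^{j-1}.$$

Squared Hellinger distance is subadditive over independent components, and the $Z_i$ have the same distribution under both hypotheses. Since $k\to0$, the squared distance between the mixtures is at most

$$C\kappa^4r_n^2N\sum_{j\ge2}18^j(Ck)^{j-1}\le C\kappa^4r_n^2Nk=C\kappa^4.$$

For small $\kappa$, their total variation distance is at most $1/2$. The two values of $\theta_0(z)$ differ by $\kappa^3r_n$. So any estimator errs by at least half this amount, with probability at least $1/4$, under one of the distributions being mixed.

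If instead (2) holds, take $b=n^{-1/(2s+d)}$. Use (13) with $a=0$, and compare $q_0=q_*$ with $q_0(x)=q_*+\kappa b^s\chi((x-z)/b)c$. The assumptions are verified as in Step 3. The squared Hellinger distance between the samples is at most $C\kappa^2nb^{2s+d}=C\kappa^2$, and the same testing argument applies. $\blacksquare$

PROOF OF THEOREM 3: If (2) is strict, use Theorem 1(a). Otherwise $r_n=n^{-1/(1+d/(2s)+d/(4\beta))}$. Define bandwidths by

$$b^s=h_2^{2\beta}=r_n,\qquad k=nh_2^d,\qquad nh_3^d=k^{1/2},\qquad h_0=n^{-1/(2\beta+d)}.$$

Then $k\le1$, $Nkr_n^2=1$, and $h_2\le h_3\le n^{-1/d}\le\min(b,h_0)$. Since $r_n\ge n^{-4\beta/(4\beta+d)}$, we also have $k\ge n^{(4\beta-d)/(4\beta+d)}\ge h_0^d$. Therefore

$$h_0^{4\beta}\le r_n,\qquad h_0^\beta h_3^{2\beta}=r_n(h_0^d/k)^{\beta/d}\le r_n. \tag{16}$$

*Step 1: reduction to a smooth function of kernel averages.* Use five equal folds, numbered $0$ to $4$. Compute the pilot on fold $0$ with $\Omega_n=I$, and condition on it. By (5) we may work on the event where $|\tilde q-q_0(z)|\le C\rho$, $|\tilde R-R(z)|\le C\epsilon$, and $|\tilde A|\le2L$. Note that $\rho^J\le C(b^s+1/N)\le Cr_n$. Define

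$$T(W)=\big(\tilde A\,\partial^jg(\tilde q,W)/j!\big)_{0\le j<J},\qquad t(x)=f(x)E[T(W)\mid Z=x].$$

By A4, $t$ has bounded Hölder norm of order $\beta$, and $|t|\le C_0$ for a known constant $C_0$. On the window, $t(x)$ is within $O(\epsilon)$ of the compact set

$$\mathcal T=\{t:\ t_0=0,\ \ t_1=aI\text{ for some }a\in[1/L,L],\ \ |t_j|\le C_0\text{ for }j\ge2\}.$$

For $t$ in a neighborhood of $\mathcal T$, the map $\delta\mapsto\sum_jt_j[\delta,\dots,\delta]$ is one to one on a fixed ball around zero, with a uniformly Lipschitz inverse. It has a zero $\Phi(t)$ in that ball, which is smooth in $t$ by the implicit function theorem.

Multiply $c'\Phi$ by a smooth cutoff equal to one near $\mathcal T$. This gives a function $\varphi$, defined everywhere, with bounded derivatives. By Taylor's theorem, the polynomial with coefficients $t(x)$ is $O(\rho^J)$ at $\delta=q_0(x)-\tilde q$. Hence, on the window,

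$$c'\tilde q+\varphi(t(x))=\theta_0(x)+O(r_n). \tag{17}$$

*Step 2: the estimator.* Let $\Lambda$ be a bounded kernel on $[-1,1]^d$ that integrates to one and whose moments of positive order less than $s$ vanish. Put $\Lambda_h(x)=h^{-d}\Lambda(x/h)$ and

$$\hat t_{a,h}(x)=\frac5n\sum_{i\in\text{fold }a}T(W_i)\Lambda_h(Z_i-x).$$

Its mean is $t(x)-e_h(x)$, where $e_h=O(h^\beta)$. Let $\tilde t(x)$ be the projection of $\hat t_{4,h_0}(x)$ onto the ball of radius $C_0$, and put $u=t-\tilde t$. Since $\eta\ge4$, Rosenthal's inequality gives $E|u(x)|^4\le Ch_0^{4\beta}$ on the window.

Let $\varphi_j$ be the $j$th Taylor coefficient of $\varphi$ at $\tilde t(x)$, and let $\hat u_{a,h}=\hat t_{a,h}-\tilde t$. Let $\hat u$ be the unsmoothed version for fold $1$, meaning that

$$\int a(x)\hat u(x)dx=\frac5n\sum_{i\in\text{fold }1}a(Z_i)T(W_i)-\int a(x)\tilde t(x)dx.$$

Define

$$\begin{aligned}\check\theta=c'\tilde q+\int\Lambda_b(x-z)\Big\{&\varphi_0+\varphi_1[\hat u]+\varphi_2[2\hat u-\hat u_{1,h_2},\ \hat u_{2,h_2}]\\&+\varphi_3[3\hat u-2\hat u_{1,h_3},\ \hat u_{2,h_3},\ \hat u_{3,h_3}]\Big\}dx.\end{aligned}$$

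*Step 3: bias.* Condition also on fold $4$. Different arguments of each $\varphi_j$ use different folds. Taking expectations therefore replaces $\hat u$ by $u$, and $\hat u_{a,h}$ by $u-e_h$. The identities

$$(u+e)(u-e)=u^2-e^2,\qquad(u+2e)(u-e)^2=u^3-3ue^2+2e^3$$

hold for symmetric multilinear forms. With Taylor's theorem, they show that the expression in braces becomes

$$\varphi(t(x))+O\big(|u|^4+h_2^{2\beta}+|u|h_3^{2\beta}+h_3^{3\beta}\big).$$

By (16) and $h_3\le h_0$, the integral of the remainder against $|\Lambda_b|$ is $O_p(r_n)$. Also $\int\Lambda_b(x-z)\theta_0(x)dx=\theta_0(z)+O(b^s)$. With (17), the conditional mean of $\check\theta$ is $\theta_0(z)+O_p(r_n)$.

*Step 4: variance.* Expand the term containing $\varphi_j$ by separating out $\tilde t$, which is bounded. Each random piece is an average over $a\le j$ observations, one from each of $a$ different folds. Its summand is bounded by

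$$Cb^{-d}h_j^{-d(a-1)}\prod B(W_i),$$

and it vanishes unless the $Z_i$ are within $Cb$ of $z$ and within $Ch_j$ of one another. (For $j=1$ no bandwidth $h_j$ appears.)

Integrating out all but $a_1\ge1$ of the observations gives a function that obeys the same bound with $a_1$ in place of $a$. Its second moment is at most $Cb^{-d}h_j^{-d(a_1-1)}$. By the Hoeffding decomposition, the piece has variance at most

$$C\sum_{a_1=1}^jn^{-a_1}b^{-d}h_j^{-d(a_1-1)}.$$

The conditional variance of $\check\theta$ is therefore at most

$$\frac CN\Big[1+\frac1{nh_2^d}+\frac1{(nh_3^d)^2}\Big]\le\frac C{Nk}=Cr_n^2,$$

and Chebyshev's inequality completes the proof. $\blacksquare$
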